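# Worst-case rates for Turnbull's estimator and the optimal weight in its Dvoretzky–Kiefer–Wolfowitz inequality

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – We study the nonparametric maximum likelihood estimator of a distribution function from $n$ i.i.d. lifetimes, each censored by an independent random partition of the line into intervals. No regularity is assumed. If every value is observed exactly with probability at least $\pi>0$, we prove a Dvoretzky–Kiefer–Wolfowitz type inequality with weight $\pi^{3/4}/\log^{3/2}(e/\pi)$, and we show that the exponent $3/4$ cannot be lowered. With $N=n\pi$, the uniform error is also at most of order $N^{-1/3}\log^{3/2}(e/\pi)$. For large $N$ and $n\ge N^{5/3}$, some schemes produce an error of order at least $N^{-1/3}$, although their exact observations alone give $N^{-1/2}$. For arbitrary schemes, the root mean square error at a randomly selected inspection time is at most of order $n^{-1/5}\log^{3/2}n$, and the exponent $1/5$ is optimal. The extremal schemes depend on $n$.

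*Key words:* Turnbull's estimator, interval censoring, exponential inequality, worst-case rate, electrical network

## 1. INTRODUCTION

The empirical distribution function $F_n$ of a sample from $F$ obeys the inequality of Dvoretzky, Kiefer and Wolfowitz (DKW) [5], whose sharp form is due to Massart [11]:
$$\mathbb P\big(\sqrt n\|F_n-F\|_\infty>\lambda\big)\le 2e^{-2\lambda^2}.$$
Bitouzé, Laurent and Massart [2] found an analogue for the Kaplan–Meier estimator, in which the error is multiplied by the probability $1-G$ of escaping censoring. Their starting point is van der Laan's identity [18], which is available for many nonparametric maximum likelihood estimators (NPMLE). They note that the asymptotic variance calls for the weight $(1-G)^{1/2}$, while their method needs $1-G$ to keep the influence function bounded. They ask whether the size of that function really matters.

We take up this question for general interval censoring. There the size of the correct weight lies strictly between the two candidates.

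Here is the model. Let $X$ have distribution $F$. Let $\mathcal P$ be a random partition of $\mathbb R$ into intervals, independent of $X$, in which single points are allowed as cells. We assume that the endpoints of the cell containing $x$ are jointly measurable in $x$ and $\mathcal P$. One observes $n$ independent copies $A_1,\dots,A_n$ of the cell containing $X$. Right censoring, double censoring, middle censoring and inspection at any random set of times are special cases. Turnbull's estimator [16] is any probability $\widehat F_n$ maximizing $K\mapsto\prod_iK(A_i)$. We put
$$\pi=\inf_x\mathbb P(\{x\}\text{ is a cell of }\mathcal P),\qquad N=n\pi .$$
The line may be replaced throughout by any interval.

The existing theory is mostly asymptotic, with the scheme held fixed. Weak convergence at the rate $\sqrt n$ was obtained under various conditions by Gu and Zhang [8] for double censoring and by Huang [9] for partly interval-censored data. Huang also reports simulations in which the NPMLE clearly improves on the empirical distribution function of the exact observations. For middle censoring, see Jammalamadaka and Mangalam [10]. Without exact observations, consistency at the inspection times is due to Schick and Yu [13] and to van der Vaart and Wellner [19]. Cube root rates are known when the number of inspections is suitably restricted [7, 15, 17]. We know of no published rate valid for all schemes.

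Our first result is the following.

**THEOREM 1.** – *There is an absolute constant $c>0$ such that, for every $F$, every scheme with $\pi>0$, every $n$ and every $\lambda>0$,*
$$\mathbb P^*\left(\frac{\pi^{3/4}}{\log^{3/2}(e/\pi)}\,\sqrt n\,\|\widehat F_n-F\|_\infty>\lambda\right)\le 3e^{-c\lambda^2}.\tag{1}$$
*If the weight is replaced by $\pi^a$ with $a<3/4$, no bound that depends only on $\lambda$ and tends to $0$ is valid.*

The failure of the weight $\pi^{1/2}$ means that correctly modelled censored observations can do harm. We measure this harm in two ways. Up to logarithms, the worst uniform error with $N$ exact observations is $N^{-1/3}$ rather than $N^{-1/2}$. The worst error at a typical inspection time is $n^{-1/5}$ rather than $n^{-1/3}$.

The upper bounds come from a symmetrized form of van der Laan's identity, which turns the likelihood equations into a linear Dirichlet problem on a random network. Its Green function is not explicit. We control it by an interaction functional of the kind introduced by Bony [3] for one-dimensional kinetic equations. Related devices are the bilinear virial identities of Planchon and Vega [12] and the collision estimates of Serre [14]. The lower bound accumulates many small biases, in the manner of the Neyman–Scott example.

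Section 2 contains the statistical results and the identity. Section 3 states the deterministic inequality on which the upper bounds rest. Proofs are in Section 4, except for a discretization argument given in the Appendix. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

## 2. EXPONENTIAL INEQUALITIES AND LOWER BOUNDS FOR TURNBULL'S ESTIMATOR

### 2.1. An exponential inequality

We set $\kappa=\log\big(en/(N\vee1)\big)$, so that $\kappa=\log(e/\pi)$ when $N\ge1$.

**THEOREM 2.** – *Let $N\ge1$ and $z\ge1$. With probability at least $1-e^{-z}$, every NPMLE satisfies*
$$\|\widehat F_n-F\|_\infty\le C\kappa\sqrt{z+\kappa}\;\min\big\{n^{1/4}N^{-3/4},\,N^{-1/3}\big\}.\tag{2}$$

The first term of the minimum equals $n^{-1/2}\pi^{-3/4}$ and gives (1). The two terms coincide when $n=N^{5/3}$.

### 2.2. A bound valid for every inspection scheme

To treat open and closed endpoints together, we call *cut* any set of the form $(-\infty,x)$ or $(-\infty,x]$, as well as $\emptyset$ and $\mathbb R$. Cuts are ordered by inclusion, and $F(t)$ is the mass of the cut $t$. An interval is a difference $b\setminus a$ of two cuts, called its endpoints.

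An *inspection time* of $\mathcal P$ is a cut that is a union of cells. A *selection* is a random inspection time $\tau$ of $\mathcal P$, chosen from $\mathcal P$ and possibly some independent randomness. For instance, $\tau$ may be drawn uniformly among finitely many visits.

**THEOREM 3.** – *Let $F$ and the scheme be arbitrary, with $\pi=0$ allowed. Let $z\ge1$ and*
$$\varepsilon_n=C\log(en)\sqrt{z+\log(en)}\;n^{-1/5}.$$
*With probability at least $1-e^{-z}$, for every NPMLE, every selection with law $\rho$ and every $\varepsilon>0$,*
$$\rho\big\{t:|\widehat F_n(t)-F(t)|>\varepsilon\big\}\le(\varepsilon_n/\varepsilon)^5.\tag{3}$$
*In particular $\|\widehat F_n-F\|_{L^2(\rho)}\le2\varepsilon_n$.*

### 2.3. Lower bounds

**THEOREM 4.** – *There are absolute constants $c>0$ and $N_0$ with the following properties.*

(i) *Let $n$ and $\pi$ satisfy $N=n\pi\ge N_0$ and $n\ge N^{3/2}$. There are a finitely supported $F$ and a scheme with parameter $\pi$, in which an observation is exact with probability $\pi$ independently of $X$, such that with probability at least $0.9$ every NPMLE satisfies*
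$$\|\widehat F_n-F\|_\infty\ge c\min\big\{n/N^2,\,N^{-1/3}\big\}.$$

(ii) *For every large enough $n$ there are $F$ and a scheme with finitely many visits such that, with probability at least $0.9$, every NPMLE satisfies*
$$\|\widehat F_n-F\|_{L^2(\rho)}\ge cn^{-1/5},$$
*where $\rho$ is the law of a uniformly chosen visit.*

*Remark 1.* – For $n\ge N^{5/3}$, (i) matches (2) up to the factor $\kappa^{3/2}$. Part (ii) matches Theorem 3 up to a factor $\log^{3/2}n$.

*Remark 2.* – These losses belong to the estimator, not to the model. In (i), the exact observations estimate $F$ at the rate $N^{-1/2}$, which is better as soon as $N=o(n^{2/3})$. In (ii), keeping one random visit per subject gives current status data, whose NPMLE has rate $n^{-1/3}$ in $L^2(\rho)$ [17].

### 2.4. Connection with empirical processes: a symmetrized identity

Suppose for the moment that the sample space is $\{1,\dots,M\}$. For an interval $A$, let $Z(A)$ be the number of times it is observed, and put
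$$\mu(A)=n\,\mathbb P(A\text{ is a cell of }\mathcal P),\qquad \zeta(A)=Z(A)-\mu(A)F(A).$$
Thus $\zeta$ is the centered empirical measure of the observed intervals. The weights $\mu$ cover every point with total weight $n$.

Perturbing $\widehat F_n$ towards a point mass gives the usual optimality conditions [6]:
$$\sum_{i:\,A_i\ni j}\frac1{\widehat F_n(A_i)}\le n,\qquad\text{with equality if }\widehat F_n\{j\}>0 .$$
Give each observed interval the weight $Z(A)/\widehat F_n(A)$, and add the slack in the $j$-th inequality to the weight of $\{j\}$. We obtain weights $\omega\ge0$ that also cover every point with total weight $n$, and that satisfy $\omega(A)\widehat F_n(A)=Z(A)$ for all $A$.

Let $u=\widehat F_n-F$ and $Q=(\widehat F_n+F)/2$, and suppose that $Q$ charges every point. Expanding both sides shows that
$$(\mu+\omega)(A)\,u(A)=2(\mu-\omega)(A)\,Q(A)+2\zeta(A).$$
If $g$ is a signed measure of total mass $0$, then $\sum_A\mu(A)g(A)=\sum_A\omega(A)g(A)=0$. Hence
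$$\sum_A(\mu+\omega)(A)\frac{u(A)g(A)}{Q(A)}=2\sum_A\zeta(A)\frac{g(A)}{Q(A)}.\tag{4}$$

Van der Laan's identity corresponds to the weights $\mu$ and the denominator $\widehat F_n(A)$. The advantage of (4) is that its weights dominate both the observed and the expected counts:
$$Z(A)+\mu(A)F(A)\le2(\mu+\omega)(A)\,Q(A).\tag{5}$$
No preliminary comparison of $\widehat F_n(A)$ with $F(A)$ is therefore needed.

## 3. A DETERMINISTIC BOUND FOR NETWORKS OF PARTITIONS

Fix *vertices* $0=s_0<\dots<s_M=1$. An *edge* is a pair $A=(a,b)$ of vertices with $a<b$. We write $|A|=b-a$ and $g(A)=g(b)-g(a)$. A *rectangle* is the set of edges for which $a$ and $b$ lie in two given intervals.

A *path* $\theta$ is a set of vertices containing $0$ and $1$. Its edges join consecutive elements. A *network* assigns a weight $w_\theta\ge0$ to each path. Its *base* is the weight of the path made of all vertices. We denote by $\nu(A)$ the total weight of the paths having $A$ as an edge.

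Let $\mathcal H$ be the space of continuous functions on $[0,1]$ that are affine between consecutive vertices and vanish at $0$ and $1$. For $g\in\mathcal H$, let $g_\theta$ be the linear interpolation of $g$ at the vertices of $\theta$. Define
$$\mathcal E(f,g)=\sum_\theta w_\theta\int_0^1f_\theta'g_\theta'=\sum_A\nu(A)\frac{f(A)g(A)}{|A|},\qquad\mathcal E(g)=\mathcal E(g,g).$$
The Laplacian $\mathcal L$ is defined on the interior vertices by $\langle\mathcal Lf,g\rangle=\mathcal E(f,g)$. Thus $-\mathcal Lf(s)$ is the jump at $s$ of $\sum_\theta w_\theta f_\theta'$.

**DEFINITION 1.** – *Let $0\le N\le n$ and $z\ge1$, and put $\varphi(x)=\sqrt{x\,(z+\log_+(n/x))}$. An $(n,N,z)$-system consists of a network with total weight $2n$ and base at least $N$, a function $u\in\mathcal H$ with $|u'|\le2$, and numbers $\zeta(A)$, such that*
$$\mathcal E(u,g)=2W(g)\quad\text{for all }g\in\mathcal H,\qquad\text{where }W(g)=\sum_A\zeta(A)\frac{g(A)}{|A|},\tag{6}$$
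*and such that, for every rectangle $R$ and every $x>0$,*
$$\sum_{A\in R}\nu(A)|A|\le x\quad\Longrightarrow\quad\Big|\sum_{A\in R}\zeta(A)\Big|\le C_0\,\varphi(x).\tag{7}$$
*Here $C_0$ is the absolute constant provided by the proof of Lemma 1.*

The next lemma, proved in the Appendix, contains all the probability needed for the upper bounds.

**LEMMA 1.** – *Let $z\ge1$. With probability at least $1-e^{-z}$, for every NPMLE and every $\delta>0$ there is an $(n,N,z)$-system with the following properties.*

(a) $\|\widehat F_n-F\|_\infty\le\|u\|_\infty+\delta$.

(b) *Every selection $\tau$ can be coupled with a random vertex $\tilde\tau$ such that $|u(\tilde\tau)-(\widehat F_n-F)(\tau)|\le\delta$ and $n\,\mathbb E\,g(\tilde\tau)^2\le\mathcal E(g)$ for all $g\in\mathcal H$. The sample is held fixed in this expectation.*

**THEOREM 5.** – *Consider an $(n,N,z)$-system. Let $y_0\le1$ be of the form $2^k/n$ with $k\in\{0,1,\dots\}$. Let $\rho$ be a nonnegative measure of mass at most $1$ on the interior vertices, such that $\langle\rho,g\rangle^2\le y_0\,\mathcal E(g)$ for all $g\in\mathcal H$. Then*
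$$|\langle\rho,u\rangle|\le C\kappa\sqrt{z+\kappa}\sum_{y=y_0,\;y_0/2,\,\dots,\,1/n}\min\big\{y^{-1/4}N^{-3/4},\,y^{1/5}\big\}.$$

## 4. PROOFS

### 4.1. Proof of Theorems 1, 2 and 3

We work on the event of Lemma 1.

For a vertex $s$ we have $g(s)^2\le\frac14\int g'^2\le\mathcal E(g)/(4N)$. So Theorem 5 applies to the point mass at $s$, with $y_0$ the largest number $2^k/n$ not exceeding $1/N$. The terms of the sum decay geometrically on both sides of $y=N^{-5/3}$, where they equal $N^{-1/3}$. The sum is also at most $Cn^{1/4}N^{-3/4}$. Letting $\delta\to0$ in (a) proves Theorem 2.

For $N\ge1$, inequality (1) follows by taking $z=c\lambda^2$, since $\kappa\sqrt{z+\kappa}\le\kappa^{3/2}\sqrt{2z}$. It is trivial if $z<1$. It is also trivial if $N<1$, because then $\pi^{3/4}\sqrt n\le1$.

For the last assertion of Theorem 1, apply Theorem 4(i) with $\pi=n^{-2/5}$. With probability at least $0.9$,
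$$\pi^a\sqrt n\|\widehat F_n-F\|_\infty\ge cn^{3/10-2a/5},$$
and this tends to infinity if $a<3/4$.

To prove Theorem 3, take $\delta=\varepsilon/2$ and let $p=\mathbb P(u(\tilde\tau)>\varepsilon/2)$. Suppose that $np\ge1$, and let $\rho_+$ be the law of $\tilde\tau$ given this event. By (b) and Jensen's inequality, $\langle\rho_+,g\rangle^2\le\mathcal E(g)/(np)$. Apply Theorem 5 to $\rho_+/2$, with $y_0$ the largest number $2^k/n$ not exceeding $1/(np)$. This gives
$$\varepsilon\le C\kappa\sqrt{z+\kappa}\,(np)^{-1/5}.$$
The same bound is trivial when $0<np<1$, since we may assume $\varepsilon\le1$. The negative deviations are treated in the same way. As $\kappa\le\log(en)$, we obtain (3), and the $L^2$ bound follows by integration. □

### 4.2. Proof of Theorem 5

#### 4.2.1. Notation

For $B\in[N\vee1,n]$, add the weight $B-N$ to the path made of all vertices. We call the result the *$B$-network*. Its base is at least $B$, its total weight is at most $3n$, and its form is
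$$\mathcal E_B(f,g)=\mathcal E(f,g)+(B-N)\int f'g'.$$
Its Laplacian is denoted by $\mathcal L_B$.

For an open interval $I\subset[0,1]$, let $n_I$ be the weight, in the $B$-network, of the paths having a vertex in $I$. Let $\Lambda_I$ be the tent function on $I$, equal to $1$ at the midpoint and to $0$ outside $I$. Let $e_I(f)$ be the value of $f$ at the midpoint minus the mean of its values at the two ends. The formula defining $W$ makes sense for any function on $[0,1]$.

#### 4.2.2. Control of one tent

**LEMMA 2.** – *If $n_I>0$, then $|W(\Lambda_I)|\le C\varphi(n_I|I|)/|I|$.*

*Proof.* – For a function $f$ on a rectangle $R$, let $\|f\|_R$ be the least value of $\sum|c_j|$ over all representations $f=\sum c_j\mathbf 1_{R_j}$ by subrectangles of $R$. This norm is submultiplicative. A monotone function of one endpoint has norm at most $3\sup|f|$. By (7), if $\sum_R\nu(A)|A|\le x$, then
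$$\Big|\sum_{A\in R}\zeta(A)f(A)\Big|\le C_0\varphi(x)\|f\|_R .\tag{8}$$

Let $I=(\alpha,\beta)$ have length $\ell$ and midpoint $\gamma$. Split the edges $(a,b)$ according to which of the pieces $[0,\alpha]$, $(\alpha,\gamma]$, $(\gamma,\beta)$, $[\beta,1]$ contain $a$ and $b$. Only edges with an endpoint in $I$ contribute, and these belong to paths of total weight at most $n_I$.

If $a$ and $b$ lie in the same half of $I$, then $\Lambda_I(A)/|A|$ is constant, equal to $\pm2/\ell$. In this case (8) applies with $x=n_I\ell$.

Now fix two different pieces, and let $p$ be the right end of the one containing $a$. Each path has at most one edge joining these two pieces. For $r=2^j\ell$ with $j\in\mathbb Z$, the edges satisfying
$$r/2<\max(p-a,\,b-p)\le r$$
form two rectangles. On each of them, (8) applies with $x=2n_Ir$. The formula
$$\frac1{|A|}=\int_0^\infty e^{-t(p-a)}e^{-t(b-p)}\,dt$$
shows that $1/|A|$ has norm at most $C/r$ there. Moreover,
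$$\Lambda_I(A)=[\Lambda_I(b)-\Lambda_I(p)]-[\Lambda_I(a)-\Lambda_I(p)]$$
has norm at most $C\min(1,r/\ell)$, because $\Lambda_I$ is monotone on each piece. The total contribution is thus at most
$$\frac C\ell\sum_{j\in\mathbb Z}\frac{\varphi(2^{j+1}n_I\ell)}{\max(1,2^j)}.$$
We conclude by using $\varphi(2^jx)\le2^{j/2}\varphi(x)$ and $\varphi(2^{-j}x)\le2^{-j/2}\sqrt{1+j}\,\varphi(x)$ for $j\ge0$. □

#### 4.2.3. The interaction estimate

The next lemma says that an almost harmonic function cannot bend often in places visited by many paths. One may picture the functions $H_\theta$ as trajectories of particles with masses $w_\theta$, which exchange momentum only on the graph of $H$.

**LEMMA 3.** – *Let $H\in\mathcal H$ satisfy $\sum_s|\mathcal L_BH(s)|\le2$. Suppose that the paths of the $B$-network with $H_\theta\not\equiv0$ have total weight at most $m$. Let $\mathcal I$ be a family of disjoint open intervals contained in $\{H\ne0\}$, each of length at most $\ell$ and with $|e_I(H)|>d>0$. Then*
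$$\sum_{I\in\mathcal I}n_I\le\frac{12\,m\,\ell}{B\,d}.$$

*Proof.* – We may assume that $H\ne0$. All sums below run over the paths with $H_\theta\not\equiv0$. These include the path made of all vertices, so $m\ge B$. They also include every path counted in some $n_I$.

For $\eta>0$, let $\Psi$ be the even convex function with $\Psi(0)=\Psi'(0)=0$ and $\Psi''=\eta^{-1}\mathbf 1_{[-\eta,\eta]}$. Then $|\Psi'|\le1$. Consider
$$V(s)=\frac12\sum_{\theta,\vartheta}w_\theta w_\vartheta\,\Psi\big(H_\theta(s)-H_\vartheta(s)\big).$$
Its derivative is
$$V'=\sum_\theta w_\theta H_\theta'\sum_\vartheta w_\vartheta\Psi'(H_\theta-H_\vartheta),$$
which vanishes at $0+$ and at $1-$.

The slope $H'_\theta$ can jump at $s$ only if $s\in\theta$, and then $H_\theta(s)=H(s)$. So the jump of $V'$ at $s$ equals
$$-\mathcal L_BH(s)\sum_\vartheta w_\vartheta\Psi'\big(H(s)-H_\vartheta(s)\big).$$
The absolute values of these jumps add up to at most $2m$. Between vertices,
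$$V''=\frac12\sum_{\theta,\vartheta}w_\theta w_\vartheta\Psi''(H_\theta-H_\vartheta)(H_\theta'-H_\vartheta')^2 ,$$
and the integral of this expression is therefore at most $2m$. Keeping only the pairs that involve the path made of all vertices, we get
$$\sum_\theta w_\theta\,\frac1\eta\int\mathbf 1_{\{|H_\theta-H|\le\eta\}}(H_\theta'-H')^2\le\frac{2m}B.\tag{9}$$

Let $\Delta_\theta(s)$ and $\Delta(s)$ be the jumps of $H'_\theta$ and $H'$ at an interior vertex $s$. Put
$$D(s)=\sum_{\theta\ni s}w_\theta|\Delta_\theta(s)-\Delta(s)|.$$
For $s\in\theta$ and small $\eta$, each side of $s$ contributes to $\eta^{-1}\int$ in (9) the absolute value of the slope of $H_\theta-H$ on that side. Hence $\sum_sD(s)\le2m/B$.

Since $\sum_{\theta\ni s}w_\theta\Delta_\theta(s)=-\mathcal L_BH(s)$, we have
$$|\Delta(s)|\sum_{\theta\ni s}w_\theta\le D(s)+|\mathcal L_BH(s)|.$$
It follows that
$$\sum_\theta w_\theta\sum_s|\Delta_\theta(s)|\le\frac{4m}B+2\le\frac{6m}B.\tag{10}$$

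Now let $I\in\mathcal I$, and let $\theta$ have a vertex in $I$. There are two cases.

- If $|e_I(H_\theta)|>d/2$, the mean slopes of $H_\theta$ on the two halves of $I$ differ by at least $2d/\ell$. Thus $\sum_{s\in I}|\Delta_\theta(s)|\ge2d/\ell$.
- Otherwise $|e_I(H-H_\theta)|>d/2$. Then $|H-H_\theta|$ exceeds $d/4$ somewhere in $I$, while it vanishes at the vertex of $\theta$. By the Cauchy–Schwarz inequality, $I$ contributes at least $d/(4\ell)$ to $\eta^{-1}\int$ in (9), taken with $\eta=d/4$.

Summing over $I$ and $\theta$, and using (9) and (10), gives $\sum n_I\le(3+8)\,m\ell/(Bd)$. □

#### 4.2.4. Control of $W$ on one level of the potential

**LEMMA 4.** – *Let $1/n\le y\le1$, and let $H\in\mathcal H$ be nonnegative with*
$$\mathcal E_B(H)\le y,\qquad\sum_s|\mathcal L_BH(s)|\le2 .$$
*Suppose that the paths of the $B$-network with $H_\theta\not\equiv0$ have total weight at most $3/y$. Then*
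$$|W(H)|\le C\kappa\sqrt{z+\kappa}\;y^{-1/4}B^{-3/4}.$$

*Proof.* – On each component of $\{H>0\}$, expand $H$ in the Faber–Schauder system obtained by repeatedly halving that component. This gives
$$H=\sum_Ie_I\Lambda_I,\qquad e_I=e_I(H),$$
with uniform convergence, generation by generation. If $e_I\neq0$, then $I$ contains a vertex, so $n_I\ge B$.

Put $\sigma^2=y/B$ and $b=1/(yB)$, and note that $\int H'^2\le\sigma^2$. Fix $\ell=2^{-j}$ with $j\ge0$, and $d\in2^{\mathbb Z}$. Let $\mathcal I$ consist of the intervals with $\ell/2<|I|\le\ell$ and $d<|e_I|\le2d$. They are disjoint, so Lemma 3 gives
$$\sum_{\mathcal I}n_I\le Cb\ell/d .$$
Their number $J$ satisfies
$$dJ\le C\min\Big\{\frac d\ell,\ \frac{\ell\sigma^2}d,\ \frac{b\ell}B\Big\}.\tag{11}$$
The first bound uses disjointness. The second uses $e_I^2\le\frac14|I|\int_IH'^2$. The third uses $n_I\ge B$.

By Lemma 2 and the Cauchy–Schwarz inequality,
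$$\sum_{\mathcal I}|e_IW(\Lambda_I)|\le C\sqrt{z+\kappa+j}\;\frac d{\sqrt\ell}\sum_{\mathcal I}\sqrt{n_I}\le C\sqrt{z+\kappa+j}\,\sqrt{b\,dJ}.$$

We now sum over $d$. The first two bounds in (11) give $\sum_d\sqrt{dJ}\le C\sqrt\sigma$. Taking their geometric mean with the third gives
$$\sum_d\sqrt{dJ}\le C\sqrt\sigma\,(\ell/\ell_*)^{1/4},\qquad\ell_*=B\sigma/b=(yB)^{3/2}\ge e^{-3\kappa/2}.$$
Consequently
$$|W(H)|\le C\sqrt{b\sigma}\sum_{j\ge0}\sqrt{z+\kappa+j}\,\min\big\{1,(2^{-j}/\ell_*)^{1/4}\big\}\le C\kappa\sqrt{z+\kappa}\,\sqrt{b\sigma}.$$
Finally, $\sqrt{b\sigma}=y^{-1/4}B^{-3/4}$. □

#### 4.2.5. Conclusion

For $y=y_0,y_0/2,\dots,1/n$, set $B(y)=\max(N,y^{-3/5})$. We construct nonnegative measures $\rho_y$ of mass at most $1$ such that
$$\langle\rho_y,g\rangle^2\le y\,\mathcal E_{B(y)}(g)\quad\text{for all }g\in\mathcal H,\tag{12}$$
starting from $\rho_{y_0}=\rho$.

Suppose that $\rho_y$ is given, and write $B=B(y)$. Let $U=\mathcal L_B^{-1}\rho_y$. The maximum principle gives $U\ge0$. Since $\mathcal E_B(U)=\langle\rho_y,U\rangle$, inequality (12) gives $\mathcal E_B(U)\le y$.

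Assume first that $y>1/n$. Define $\bar U\in\mathcal H$ by the vertex values $\min(U,y/2)$, and put
$$H=U-\bar U,\qquad\rho_{y/2}=\mathcal L_B\bar U .$$
The minimum of two superharmonic functions is superharmonic, so $\rho_{y/2}\ge0$. The total mass of $\mathcal L_Bg$ is the flux into $\{0,1\}$, which is a nonnegative combination of the values of $g$. Hence the mass of $\rho_{y/2}$ is at most that of $\rho_y$. It follows that
$$\mathcal E_B(\bar U)=\langle\rho_{y/2},\bar U\rangle\le y/2 .$$
The Cauchy–Schwarz inequality and $B(y/2)\ge B$ now give (12) for $\rho_{y/2}$.

We check that Lemma 4 applies to $H$. Truncation does not increase energy, so $\mathcal E_B(H)\le y$. Next, $\mathcal L_BH=\rho_y-\rho_{y/2}$ has total variation at most $2$. Lastly, if $H_\theta\not\equiv0$, then $\bar U_\theta$ reaches $y/2$, so $\int\bar U_\theta'^2\ge y^2$. Such paths therefore have total weight at most $1/(2y)$.

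If $y=1/n$, take $H=U$ and $\rho_{y/2}=0$. Lemma 4 again applies, since the total weight is at most $3n=3/y$.

In both cases (6) gives
$$\langle\rho_y-\rho_{y/2},u\rangle=\mathcal E_B(H,u)=2W(H)+(B-N)\int H'u'.$$
The last term vanishes unless $B=y^{-3/5}$. In that case $|u'|\le2$ bounds it by
$$2B\sqrt{y/B}=2y^{1/5}=2y^{-1/4}B^{-3/4}.$$
Since $y^{-1/4}B^{-3/4}=\min\{y^{-1/4}N^{-3/4},y^{1/5}\}$, Lemma 4 and summation over $y$ complete the proof. □

### 4.3. Proof of Theorem 4

Let $T\ge6$ be a large constant, to be fixed at the end. The constants $C$ below do not depend on $T$, and $N_0$ is chosen after $T$. Put
$$k=\big\lfloor T^{-1}\min(n/N,\,N^{2/3})\big\rfloor,\qquad q=\big\lfloor N/(4Tk)\big\rfloor .$$
For large $N$ we have $k\ge N^{1/2}/(2T)$ and $kq\ge N/(8T)$.

#### 4.3.1. The design

Take a finite set $S$ of consecutive integers, arranged as
$$y_0,\ \text{block }1,\ y_1,\ \dots,\ y_{q-1},\ \text{block }q,\ y_q .$$
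Each block consists of $k$ triples of points. The distribution $F$ gives mass $1/N$ to the middle point of each triple and no mass to its outer points. It gives mass $Tk/N$ to each of $y_1,\dots,y_{q-1}$. The remainder is split equally between $y_0$ and $y_q$, which thus have mass at least $1/4$ each.

The scheme uses the following partitions. In (b) and (c), visits take place at half-integers.

- (a) The partition into single points, with probability $\pi$.
- (b) For each $j\le k$ and each side, left or right, one partition with probability $\pi$. In the $j$-th triple of every block it isolates the *pair* formed by the middle point and the outer point on that side. Its other cells are the $q+1$ complementary intervals.
- (c) For each of the $2q$ ends of blocks, the partition with a single visit there, with probability $k\pi/(2q)$.
- (d) With the remaining probability, a single visit far to the left of $S$.

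Moving all mass to the nearest point of $S$ does not decrease the likelihood, and does not change the distribution function at the ends of blocks. We may therefore consider only distributions $K$ on $S$. The partition (d) is then trivial.

We label each cell by the partition it comes from. Let $\mu_A$ be $n$ times the probability of that partition. The counts $Z_A$ are multinomial with means $\mu_AF(A)$. As $\sum_A\mu_AK(A)=n$, the log-likelihood is, up to a constant,
$$\sum_sL_s(K)+\Gamma(K).$$
Here $s$ runs over the triples. Writing $K_-,K_0,K_+$ for the masses of the three points of $s$,
$$L_s(K)=\sum_{A\subset s}Z_A\log K(A)-N(2K_-+3K_0+2K_+).$$
The term $\Gamma$ collects the *large* cells, which are those containing some $y_p$:
$$\Gamma(K)=\sum_{A\text{ large}}\big[Z_A\log(1+r_A)-\mu_AF(A)r_A\big],\qquad r_A=\frac{(K-F)(A)}{F(A)}.$$
Every large cell has $F(A)\ge Tk/N$.

In each triple, three cells can be observed: the middle point and the two pairs. We call their counts the *small counts*, and denote their sum by $Z_s$. Each small count has mean $1$.

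The total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Poisson}(np)$ is at most $p$ [1]. Hence the joint law of all the small counts is within $3kq/n\le N^{-1/2}$ of that of independent Poisson$(1)$ variables. We use this Poisson law for events that depend only on the small counts.

Let $d_p(K)$ be the sum of the values of $|K-F|$ at the two ends of block $p$, and define
$$\mathcal K_\epsilon=\Big\{K:\ \sum_pd_p(K)^2\le\epsilon^2q\,(k/N)^2\Big\}.$$
We shall show that, for a small absolute constant $\epsilon$, no maximizer belongs to $\mathcal K_\epsilon$.

#### 4.3.2. Control of the linear term

Put $\xi_A=(Z_A-\mu_AF(A))/F(A)$ and
$$\Xi(K)=\sum_{A\text{ large}}\xi_A\,(K-F)(A).$$
We claim that, with probability at least $0.99$,
$$\sup_{K\in\mathcal K_1}|\Xi(K)|\le Ckq/\sqrt T.\tag{13}$$

Group together the $k$ cells $A^1,\dots,A^k$ of type (b) that correspond to a given side and contain a given $y_p$. Each large cell of type (a) or (c) forms a group by itself. Type (d) contributes nothing. There are at most $Cq$ groups. The endpoints in a group, apart from $\emptyset$ and $\mathbb R$, lie in at most two blocks, and each block is involved in a bounded number of groups.

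On block $p$, the supremum and the variation of $K-F$ are at most $2(k/N+d_p)$. Within a group, the endpoints move monotonically with $j$. By Abel summation, a group therefore contributes at most
$$C\big(k/N+d_p+d_{p'}\big)\,\xi^*,\qquad\xi^*=\max_j\Big|\sum_{i\le j}\xi_{A^i}\Big|,$$
where $p$ and $p'$ are the blocks involved.

Symmetrization, followed by Doob's inequality conditionally on the sample, gives
$$\mathbb E\,\xi^{*2}\le16\sum_j\mu_{A^j}/F(A^j)\le CN^2/T .$$
For type (c), the last inequality holds because $\mu_A/F(A)\le2kN/q\le16Tk^2$. Markov's inequality for the sum of $\xi^{*2}$ over all groups, together with the Cauchy–Schwarz inequality, proves (13).

Since $\log(1+r)\le r$, we also have $\Gamma(K)\le\Xi(K)$.

#### 4.3.3. A competitor

Let $K_s$ maximize $L_s$ over all nonnegative measures on the triple $s$. We choose it by the same function of the small counts in every triple, and write $m_s/N$ for its mass. Optimality under rescaling gives $N(2K_-+3K_0+2K_+)=Z_s$ for this measure, so $m_s\le Z_s/2$.

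With probability tending to $1$, every block satisfies $\sum_sZ_s\le4k$, because $qe^{-ck}\to0$. On this event, define $K^*$ to be $K_s$ on each triple. Put $K^*\{y_0\}=F\{y_0\}$. For $p\ge1$, choose $K^*\{y_p\}$ so that block $p$ and $y_p$ together have the same mass as under $F$.

Then $K^*$ is a probability, and $d_p(K^*)\le k/N$, so $K^*\in\mathcal K_1$. Every large cell satisfies $|(K^*-F)(A)|\le3k/N$, whence $|r_A|\le1/2$.

We bound $\chi^2=\sum_{A\text{ large}}\mu_AF(A)r_A^2$ at $K^*$ by considering three kinds of cells.

- The cells of types (a), (b) and (c) containing $y_0$ or $y_q$ have total weight at most $CkN$ and mass at least $1/4$ each. They contribute at most $Ck^3/N\le Ckq/T$.
- The cells $\{y_p\}$ with $0<p<q$ contribute at most $kq/T$.
- Let $A$ be a cell of type (b) and index $j$ containing $y_p$, with $0<p<q$. Write $m_{p,i}$ for the value of $m_s$ in triple $i$ of block $p$. Then
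$$N(K^*-F)(A)=\sum_{i<j}(m_{p+1,i}-m_{p,i})+O(1+m_{p,j}+m_{p+1,j}).$$
Under the Poisson law the $m_{p,i}$ are i.i.d., so this expression has second moment at most $Ck$. These cells contribute at most $Ckq/T$ in expectation.

Given the small counts, $\mathbb EZ_A\le2\mu_AF(A)$ for every large cell. Two applications of Markov's inequality show that $\sum Z_Ar_A^2\le Ckq/T$ with probability at least $0.97$. Now use $\log(1+r)\ge r-r^2$ for $|r|\le1/2$, together with (13). With probability at least $0.96$,
$$\Gamma(K)-\Gamma(K^*)\le Ckq/\sqrt T\quad\text{for all }K\in\mathcal K_1.\tag{14}$$

#### 4.3.4. Conclusion

Let $\beta>0$. Subtracting $\beta NK(s)$ from $L_s$ changes the coefficients $(2,3,2)$ into $(2+\beta,3+\beta,2+\beta)$. Each of them is multiplied by at least $1+\beta/3$. By rescaling, the maximum of $L_s$ then drops by at least $Z_s\log(1+\beta/3)$.

If the only observation in $s$ is a single pair, the best choice is to put all the mass on the outer point. The drop is then exactly $\log(1+\beta/2)$. This event has Poisson probability $2e^{-3}$, and it is the source of the bias.

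Let $g_s$ denote the lower bound on the drop obtained in this way. For all $K$,
$$L_s(K)\le L_s(K_s)-g_s+\beta NK(s).$$
Under the Poisson law, the $g_s$ are i.i.d. and
$$\mathbb Eg_s=3\log(1+\beta/3)+2e^{-3}\log\frac{1+\beta/2}{1+\beta/3}=\Big(1+\frac{e^{-3}}3\Big)\beta+O(\beta^2).$$
We can therefore fix absolute constants $\beta,\epsilon,\gamma\in(0,1)$ such that $\mathbb Eg_s\ge\beta(1+\epsilon)+2\gamma$.

For $K\in\mathcal K_\epsilon$ we have
$$N\sum_sK(s)\le kq+N\sum_pd_p\le(1+\epsilon)kq .$$
By the law of large numbers, with probability tending to $1$,
$$\sum_sL_s(K)\le\sum_sL_s(K^*)-\gamma kq\quad\text{for all }K\in\mathcal K_\epsilon .$$

Choose $T$ so that the right side of (14) is less than $\gamma kq$, and then choose $N_0$. With probability at least $0.9$, the likelihood of $K^*$ exceeds that of every element of $\mathcal K_\epsilon$. For every NPMLE, the root mean square error over the $2q$ ends of blocks is then at least
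$$\frac{\epsilon k}{2N}\ge\frac{\epsilon}{4T}\min\big\{n/N^2,\,N^{-1/3}\big\}.$$
This proves (i).

For (ii), take $\pi=n^{-2/5}$ and replace (a) by visits at all the half-integers between points of $S$. The model on $S$ is unchanged. Type (c) has probability $k\pi\ge1/(2T)$, so $\rho$ dominates $1/(2T)$ times the uniform law on the ends of blocks. Since $N^{-1/3}=n^{-1/5}$, the result follows. □

## 5. CONCLUSION

We end with the limits of these results and the questions they leave.

### 5.1. The intermediate range

For $N\le n<N^{5/3}$, there is a gap between the upper bound $n^{1/4}N^{-3/4}$ and the larger of $N^{-1/2}$ and $n/N^2$. Theorem 5 allows noise of arbitrary sign at every scale, so closing the gap would seem to require a second-order argument. We conjecture that $N^{-1/2}+n/N^2$ is the correct order in this range, up to logarithms.

### 5.2. Constants and logarithms

We have not computed the constant $c$ in (1), and we do not know whether the logarithmic factors are necessary. The weight in (1) uses the smallest probability of exact observation, whereas the weight in [2] varies with time and comes with the sharp exponent $2$. Our lower bound concerns general interval censoring and says nothing about the best weight for the Kaplan–Meier estimator itself.

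### 5.3. Fixed schemes

The designs of Theorem 4 depend on $n$. They are compatible with the efficiency of the NPMLE for a fixed regular scheme, and they show that this efficiency is far from uniform. In them, the bias comes from nearly periodic visits with a random phase. It would be useful to know which practical visit schedules keep the cube root rate when the number of visits grows with $n$.

## APPENDIX A

### A.1. Proof of Lemma 1

*Step 1: rectangles.* Let $P$ be the law of $A_1$ and $P_n$ the empirical law. In this step a rectangle is a set of intervals whose two endpoints lie in given order intervals of cuts.

We use Corollary 3 of [2], with its parameter $\theta$ equal to $1$. Consider a class of $[0,1]$-valued functions with variances at most $\sigma^2\le1/4$. Let $J(\sigma)$ be the integral over $[0,\sigma]$ of the square root of its $L^2(P)$-entropy with bracketing. Then, outside an event of outer probability at most $2.5e^{-z'}$,
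$$\sup_fn|(P_n-P)f|\le C\Big(\sqrt n\,J(\sigma)+J(\sigma)^2/\sigma^2+\sigma\sqrt{nz'}+z'\Big).$$

Quantile grids for the two endpoints cover the rectangles by at most $(C/\varepsilon)^8$ brackets of size $\varepsilon$. So $J(\sigma)\le C\sigma\sqrt{\log(e/\sigma)}$. Apply the inequality to the rectangles with $P(R)\le2^{-j}$, with $z'=z+j+2$, for each $j\ge0$. Write $l(x)=z+\log_+(n/x)$. With probability at least $1-e^{-z}$, for all $R$ and all $x>0$,
$$nP(R)\le x\quad\Longrightarrow\quad n|P_n(R)-P(R)|\le C\big(\sqrt{x\,l(x)}+l(x)\big).\tag{15}$$
From now on we fix a sample satisfying (15), and an NPMLE.

*Step 2: a finite model.* Choose cuts $\emptyset=t_0\subset\dots\subset t_M=\mathbb R$, with nonempty classes $S_j=t_j\setminus t_{j-1}$, such that:

- the endpoints of all the $A_i$ are among the $t_j$;
- each $S_j$ is a single point or has $(F+\widehat F_n)$-mass at most $\delta$;
- for each $j$, the $P$-probability that an endpoint lies strictly between $t_{j-1}$ and $t_j$ is at most $1/n$.

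Such a grid is obtained from quantiles, by including both cuts at each chosen point. Regard $F$, $\widehat F_n$ and the $A_i$ as defined on $\{1,\dots,M\}$.

Draw independent points $x_j\in S_j$, with law $F(\cdot\mid S_j)$ when $F(S_j)>0$ and arbitrarily otherwise. An independent copy of $\mathcal P$ induces on these points a partition $\tilde{\mathcal P}$ of $\{1,\dots,M\}$ into intervals. Put
$$\mu(A)=n\,\mathbb P(A\text{ is a cell of }\tilde{\mathcal P}).$$
These weights cover each point with total weight $n$, and $\mu(\{j\})\ge N$ for every $j$.

For a cut $t$, let $\tilde t=\#\{j:x_j\in t\}$. Then $\tilde t_j=j$, and $\tilde t\in\{j-1,j\}$ when $t$ lies between $t_{j-1}$ and $t_j$.

Let $j^*$ be an independent index with law $(F(S_j))_j$. The point $x_{j^*}$ has law $F$, so its cell $b\setminus a$ in $\mathcal P$ has law $P$. The cell of $j^*$ in $\tilde{\mathcal P}$ has endpoints $\tilde a,\tilde b$, and its law is $\mu(A)F(A)/n$.

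Let $R$ be a rectangle of indices, and $R'$ the rectangle of cuts with the same extreme endpoints. The events $\{(\tilde a,\tilde b)\in R\}$ and $\{(a,b)\in R'\}$ can differ only if an endpoint falls strictly inside one of four classes. Hence
$$\Big|\sum_{A\in R}\mu(A)F(A)-nP(R')\Big|\le4,\qquad\sum_{A\in R}Z(A)=nP_n(R').\tag{16}$$

*Step 3: the system.* Define $\omega$, $\zeta$, $u$ and $Q$ as in Section 2.4. Delete the classes with $Q$-mass zero. This preserves the covering properties and the bound $\mu(\{j\})\ge N$. Intervals that become empty have zero observed and expected counts, and rectangles pull back to rectangles.

Take the vertices $s_j=Q\{1,\dots,j\}$, and view $u$ as the element of $\mathcal H$ with $u(s_j)=(\widehat F_n-F)\{1,\dots,j\}$. Then $|u'|\le2$.

The weights $\nu=\mu+\omega$ cover every class with total weight $2n$, so they form a flow of value $2n$ from $0$ to $1$ on an acyclic graph. Remove weight $N$ from the path made of all vertices, decompose the remaining flow into paths, and restore that weight. This gives a network with base at least $N$. Identity (4) is then (6).

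To check (7), suppose that $\sum_R\nu(A)|A|\le x$. By (5), the observed and expected counts of $R$ add up to at most $2x$. If $x\le l(x)$, this gives $|\sum_R\zeta|\le2x\le2\varphi(x)$. Otherwise $x>l(x)\ge1$, and (16) gives $nP(R')\le6x$. Then (15) and (16) give $|\sum_R\zeta|\le C\varphi(x)$.

Property (a) follows from the second condition on the grid. For (b), take the vertex corresponding to the rounded cut $\tilde\tau$. The same condition gives $|u(\tilde\tau)-(\widehat F_n-F)(\tau)|\le\delta$. This vertex belongs to the path defined by $\tilde{\mathcal P}$, so the Cauchy–Schwarz inequality gives
$$g(\tilde\tau)^2\le\sum_{A\in\tilde{\mathcal P}}g(A)^2/|A| .$$
Taking expectations and using $\mu\le\nu$ yields $n\,\mathbb E\,g(\tilde\tau)^2\le\mathcal E(g)$. □
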